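# Minimax rates for covariate effects in sparse networks with low rank effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic regression with a low rank matrix of pair effects is a standard way to separate observed from latent homophily. We study how accurately its regression coefficients can be estimated from one directed network with $n$ nodes and average degree $d$, when the effects are only assumed to be bounded and of rank at most $r$. For a categorical covariate of rank greater than $r(r+3)$, we show that the minimax rate is $d^{-3/2}+(nd)^{-1/2}$, up to factors $n^{o(1)}$. The parametric rate is therefore attainable when $d$ is above $\sqrt n$ and unattainable below. The upper bound covers general covariates built from node attributes. The rank threshold is exact: with rank $r(r+3)$, the parametric rate can fail in every sparse network. For ranks above $2r$ and up to $r(r+1)$, the worst-case rate is $1/d$. The main lower bound rests on a result showing that, at low signal strength, a change of latent distribution that preserves all small subgraph densities is undetectable by any test.

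## 1 Introduction

A common question about a network is whether an observed attribute affects who connects to whom. For example, one may ask whether two people of the same ethnicity, or two firms in the same industry, are more likely to be linked. Nodes also sort on attributes that were not recorded, and these may be correlated with the recorded ones. Latent space models (Hoff et al., 2002) address this by adding latent terms to a logistic regression.

Wu, Levina and Zhu (2017) proposed a general version of this idea, in which the latent term is any bounded matrix of low rank. They proved that the regression coefficients can be estimated consistently if the covariate matrix is not itself close to low rank. Their conditions allow latent factors that are weak, or confined to a small set of nodes. They did not determine how accurately the coefficients can be estimated, and they considered only dense networks. A network with $n$ nodes and average degree $d$ has about $nd$ edges, so the natural benchmark is the parametric rate $(nd)^{-1/2}$.

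When the latent effects are additive, conditioning removes them, even in sparse networks (Graham, 2017; Jochmans, 2018). For inner-product effects, the bounds of Ma et al. (2020) give the rate $d^{-1/2}$ under a stable rank condition on the covariate. Chen et al. (2021) obtain the parametric rate and asymptotic normality for dense networks with strong factors, and Zeleneev and Zhang (2025) give a tractable version of their estimator. Li et al. (2023) develop inference for latent positions in sparse networks, also with strong factors. Weak factors are handled by Zhu (2019) and Armstrong et al. (2022) in linear models, where the parametric rate is obtained for regressors with idiosyncratic variation across pairs. Covariates built from node attributes have no such variation, as emphasized by Zeleneev (2026), who studies nonparametric latent effects.

Here we keep the latent effects as general as in Wu et al. (2017) and allow any sparsity. Let $r$ bound the rank of the effects, and let $q$ be the number of singular values of order $n$ in the covariate matrix. For $q>r(r+3)$, we construct an estimator with error $d^{-3/2}+(nd)^{-1/2}$, up to logarithms. We prove a matching lower bound for every categorical covariate, and we show that the condition on $q$ cannot be weakened. To our knowledge, neither the degree threshold $\sqrt n$ nor the rank threshold $r(r+3)$ has been identified before. Our results concern statistical limits: the estimators use exhaustive search.

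The estimators combine a new trimming argument with data fission (Leiner et al., 2025), outlier removal (Dunagan and Vempala, 2004), and a U-statistic bias correction in the spirit of Robins et al. (2008). The main lower bound uses moment matching (Lepski et al., 1999), the independence of subgraph densities (Erdős et al., 1979), and the cavity method (Talagrand, 2011). It compares two planted models that may both be easy to tell from an unplanted graph, so the usual second moment argument (e.g. Mossel et al., 2015) does not apply. Rush et al. (2022) and Skeja et al. (2026) give lower bounds for such comparisons against low-degree tests. Chen and Li (2026) pass from low-degree tests to all tests when the null is Erdős–Rényi. We need a bound against all tests with both models planted.

Section 2 describes the model and the estimators. Section 3 states the upper and lower bounds, and Section 4 discusses what remains open. Proofs are collected in the Appendix.

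## 2 Estimating covariate effects under low rank effects

We write $\sigma_k(Z)$ for the $k$-th largest singular value of $Z$, and $Z\circ Z$ for its entrywise square. The Frobenius norm and inner product restricted to the submatrix $I\times J$ are $\|\cdot\|_{IJ}$ and $\langle\cdot,\cdot\rangle_{IJ}$. Throughout, $\ell=\log n$.

### 2.1 The sparse low rank effects model

The adjacency matrix $A$ has independent binary entries with
$$
\operatorname{logit}\mathbb P(A_{ij}=1)=\log\rho+\eta_{ij},\qquad \eta=\Theta+\mathcal X\otimes\beta,\qquad 1\le i,j\le n, \tag{2.1}
$$
where $\mathcal X\otimes\beta=\sum_{k=1}^m\beta_kX_k$ for fixed covariate matrices $X_k$. The sparsity level $\rho$ is known, and $d=n\rho$ satisfies $1\le d\le n/2$. An unknown intercept, and any sender or receiver effects, are part of $\Theta$. We use two assumptions.

**A1.** $\operatorname{rank}(\Theta)\le r$, $\|\Theta\|_{\max}\le K$ and $\|\beta\|_2\le K$.

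**A2.** $\|X_k\|_{\max}\le1$ for all $k$, and $\sigma_q(\mathcal X\otimes b)\ge\tau n\|b\|_2$ for all $b\in\mathbb R^m$.

The positive numbers $r,m,q,K,\tau$ are fixed. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on them.

Assumption A2 is a quantitative rank condition suited to covariates $x_{ij}=x(z_i,z_j)$ built from node attributes. For $m=1$, it says that the kernel $x$ has rank at least $q$. For instance, the indicator of belonging to the same group satisfies A2 if $q$ groups have at least $\tau n$ members each.

### 2.2 The source of the bias

The following informal calculation motivates the estimators. A pilot fit $\Theta_0$ leaves an error $\Delta=\Theta-\Theta_0$ with mean square about $1/d$. The working response of the logistic model has mean approximately $\eta+\frac12\Delta\circ\Delta$, so a first-order method has bias of order $1/d$.

We split the quadratic term in two. The part associated with the row and column spaces of $\Theta_0$ can be estimated. The rest comes from factors that the pilot has missed, which may be undetectable. After averaging over blocks, however, it has rank at most $r(r+1)/2$, so it can be treated as one more low rank effect. The total nuisance rank is then
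$$
R=r+\frac{r(r+1)}2=\frac{r(r+3)}2,
$$
and a covariate of rank greater than $2R$ can be separated from it.

This helps only if the cubic remainder is of order $d^{-3/2}$. That can fail when the pilot error is concentrated on few rows or columns. We will find such rows and columns and delete them.

### 2.3 Estimation

**Block averages.** Put $\kappa=\tau/(8m)$. The weak regularity lemma (Frieze and Kannan, 1999) says that a matrix with entries in $[-1,1]$ is within $\varepsilon n^2$, in cut norm, of its block average over row and column partitions whose sizes depend only on $\varepsilon$. Also,
$$\sigma_1(Z)^4\le\operatorname{tr}\{(Z^\top Z)^2\}\le4n^2\|Z\|_{\max}^3\|Z\|_{\rm cut}.$$
We can therefore fix row and column partitions with at most $C_\kappa$ cells each, and block-constant matrices $\bar X_k$ with $\|\bar X_k\|_{\max}\le1$ and $\sigma_1(X_k-\bar X_k)\le\kappa n$.

Given sets $S$ of rows and $T$ of columns, intersect the cells with them and discard cells with fewer than $\kappa^2n/C_\kappa$ elements. Let $\Pi_{S,T}$ replace a matrix by its average on each remaining block, and by zero elsewhere. Write $\Pi_0$ for the case $S=T=[n]$.

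Below, $C_1,\dots,C_4$ are sufficiently large constants, chosen in that order. If a step is undefined, the estimate is set to zero.

**Step 1: splitting the network.** Given $A$, draw independent binary variables $B_{ij},B'_{ij}$, each with mean $1/2$ if $A_{ij}=1$ and mean $\rho/4$ otherwise. Define
$$
g(o,z)=\frac{oe^z}{1+oe^z},\qquad f(o,z)=\frac\rho4+\Big(\frac12-\frac\rho4\Big)g(o,z).
$$
Let $\chi(1)=2/\rho$ and $\chi(0)=2/(4-\rho)$, and set $o_{ij}=\rho\chi(B_{ij})$ and $o'_{ij}=o_{ij}\chi(B'_{ij})$. By Bayes' rule, the matrices $B$, $B'$ given $B$, and $A$ given $(B,B')$ each have independent entries, with respective means
$$
f(\rho,\eta_{ij}),\qquad f(o_{ij},\eta_{ij}),\qquad g(o'_{ij},\eta_{ij}).
$$

**Step 2: the pilot.** Let $\mathcal N$ be the set of predictors $UV^\top+\mathcal X\otimes b$, where $U,V\in\mathbb R^{n\times r}$ and $b$ have entries in $n^{-3}\mathbb Z\cap[-K-1,K+1]$. Choose any $\eta_0=U_0V_0^\top+\mathcal X\otimes\beta_0\in\mathcal N$ such that
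$$
|\langle B-f(\rho,\eta_0),\eta'-\eta''\rangle_{IJ}|\le C_1\big\{\sqrt{\rho s\ell}\,\|\eta'-\eta''\|_{IJ}+s\ell\big\},\qquad s=|I|+|J|, \tag{2.2}
$$
for all $I,J\subset[n]$ and $\eta',\eta''\in\mathcal N$. Put $\Theta_0=U_0V_0^\top$.

**Step 3: the first-order estimator.** With $\dot f=\partial f/\partial z$, let
$$
y_{ij}=\rho\,\frac{B'_{ij}-f(o_{ij},\eta_{0,ij})}{\dot f(o_{ij},\eta_{0,ij})},\qquad
\widetilde\beta\in\operatorname*{arg\,min}_{\|b\|_2\le K}\ \sigma_{r+1}\big(\Pi_0(\eta_0+y/\rho-\mathcal X\otimes b)\big).
$$

**Step 4: trimming.** For a set $J$ of $k\ge1$ columns, let $Z_i(J)=\sum_{j\ne j'\in J}y_{ij}y_{ij'}$. Clip each $Z_i(J)$ to $[-L_k,L_k]$, and let $F(J)$ be the sum of the clipped values over all $n$ rows. Call $J$ *flagged* if $F(J)>2C_3\lambda_k$. Here
$$
L_k=C_2(\rho k\ell+\ell^2),\qquad\lambda_k=\rho k\sqrt{nk}\,\ell^2+k\ell^3.
$$
Delete a maximal disjoint family of flagged sets. Apply the same scan to the full matrix $y^\top$ to delete rows.

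Next let $u_i^\top$ be the rows of $U_0$. In each row cell, with current member set $I$, repeatedly delete one row satisfying
$$
u_i^\top\Big(\mathrm{Id}+\sum_{i'\in I}u_{i'}u_{i'}^\top\Big)^{-1}u_i>C_4\ell/n,
$$
until there is none. Do the same for columns using $V_0$. Let $S,T$ be the remaining sets, and put $\Pi=\Pi_{S,T}$.

**Step 5: the second-order estimator.** Put $\eta_1=\Theta_0+\mathcal X\otimes\widetilde\beta$, and
$$\tilde p_{ij}=g(o'_{ij},\eta_{1,ij}),\qquad Y_{ij}=\frac{A_{ij}-\tilde p_{ij}}{\tilde p_{ij}(1-\tilde p_{ij})}.$$
For a block $I\times J$ of $\Pi$, let $P_I$ project onto the left singular vectors of $(U_0)_{I\cdot}$ whose singular values are at least one. Define $Q_J$ from $V_0$ in the same way. The map $\mathcal PZ=Z-P_I^\perp ZQ_J^\perp$ is an orthogonal projection on $\mathbb R^{I\times J}$. Let $\widehat D$ be zero outside the blocks and equal on $I\times J$ to
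$$
\frac1{|I||J|}\sum_{e\ne e'\in I\times J}\mathcal P_{ee'}Y_eY_{e'}.
$$
The final estimator is
$$
\widehat\beta\in\operatorname*{arg\,min}_{\|b\|_2\le K}\ \sigma_{R+1}\big(\Pi(\eta_1+Y-\mathcal X\otimes b)-\widehat D/2\big).
$$

## 3 Theoretical properties

We begin with the upper bounds. They are uniform over A1, with no condition on the strength or incoherence of the factors.

**Theorem 3.1.** *Assume A1 and A2.*

*(i) If $q>2r$, then $\mathbb E\|\widetilde\beta-\beta\|_2\le C\log n/d$.*

*(ii) If $q>r(r+3)$, then*
$$
\mathbb E\|\widehat\beta-\beta\|_2\le C\Big\{\frac1{\sqrt{nd}}+\frac{\log^4n}{d^{3/2}}+\frac{\log^2n}n\Big\}.
$$

In particular, the error in (ii) is $O((nd)^{-1/2})$, with no logarithmic loss, when $\sqrt n\log^4n\le d\le n/\log^4n$.

For the lower bounds we take $m=1$. Let $\mathcal R(X)=\inf\sup\mathbb E|\check\beta-\beta|$, with the infimum over all estimators $\check\beta$ and the supremum over A1. Call $X$ *categorical with $k_0$ levels* if $x_{ij}=x(a_i,a_j)\in[-1,1]$ for observed labels $a_i\in[k_0]$. The next result shows that the term $d^{-3/2}$ is present for every such covariate, already with one latent factor.

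**Theorem 3.2.** *Fix $k_0$ and $\epsilon>0$. For all large $n$, all $1\le d\le\sqrt n$, and every categorical $X$ with $k_0$ levels, there are two priors on $\{\Theta:\operatorname{rank}(\Theta)\le1,\ \|\Theta\|_{\max}\le K\}$ with the following property. The law of $A$ under the first prior with $\beta=0$, and its law under the second prior with $\beta=n^{-\epsilon}d^{-3/2}$, are at total variation distance $O(1/n)$. Consequently,*
$$\mathcal R(X)\ge\tfrac14n^{-\epsilon}d^{-3/2}.$$

Thus no uniformly valid test for the absence of homophily has uniform power at this scale. The rank conditions in Theorem 3.1 are also necessary. Let $\mathcal R_q$ be the supremum of $\mathcal R(X)$ over covariates satisfying A2.

**Theorem 3.3.** *There is $\tau_0(r)>0$ such that, for $\tau\le\tau_0(r)$ and large $n$,*
$$
\mathcal R_q\ge c\times\begin{cases}1,&q\le2r,\\ d^{-1},&q\le r(r+1),\\ d^{-2/3}n^{-1/3},&q\le r(r+3).\end{cases}
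$$

The last bound exceeds the parametric rate by the factor $(n/d)^{1/6}$, which diverges in every sparse network. The three theorems combine as follows.

**Corollary 3.4.** *For sufficiently small fixed $\tau$, the minimax risk has the following order, up to factors $n^{o(1)}$.*

| Rank of the covariate | $\mathcal R_q$ |
|---|---|
| $q\le 2r$ | $1$ |
| $2r<q\le r(r+1)$ | $d^{-1}$ |
| $r(r+1)<q\le r(r+3)$ | between $d^{-2/3}n^{-1/3}$ and $d^{-1}$ |
| $q>r(r+3)$ | $d^{-3/2}+(nd)^{-1/2}$ |

*The last row also gives $\mathcal R(X)$ for each categorical $X$ that satisfies A2 and has a bounded number of levels. If $d=n^a$ with $0<a<1$, then $\mathcal R_q=(nd)^{-1/2+o(1)}$ if and only if $q>r(r+3)$ and $a\ge1/2$.*

**Example (same-group homophily).** Let $r=1$, and let $x_{ij}$ indicate common membership in one of five or more groups of equal size. If $d=n^{2/3}$, the minimax error is of order $n^{-5/6}$, as if $\Theta$ were known. If $d=n^{1/5}$, it is $n^{-3/10+o(1)}$, compared with $n^{-3/5}$ for known $\Theta$. If $d$ is polylogarithmic, no estimator converges uniformly at a polynomial rate.

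## 4 Discussion

We have determined when covariate effects in the low rank effects model can be estimated at the parametric rate. We have also found the minimax exponent for all covariate ranks except the $2r$ values in the third row of Corollary 3.4. The exact rate there is open, as are the subpolynomial factors elsewhere.

Steps 2 and 4 take exponential time. A hidden community of about $n/\sqrt d$ nodes changes block averages by order $1/d$, and finding it resembles the planted dense subgraph problem. We suspect that polynomial-time estimators cannot improve on $1/d$ uniformly, but we have not proved this.

We have treated directed binary networks and rates of convergence. Undirected and weighted networks, growing $r$, and limiting distributions require further work.

## References

Armstrong, T. B., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

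Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.*, 1:19–42.

Chen, M., Fernández-Val, I. and Weidner, M. (2021). Nonlinear factor models for network and panel data. *J. Econometrics*, 220:296–324.

Chen, X. and Li, S. (2026). Rigorous low-degree implications for planted subgraph detection: noise and treewidth. arXiv:2608.06279.

Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.*, 68:335–373.

Erdős, P., Lovász, L. and Spencer, J. (1979). Strong independence of graphcopy functions. In *Graph Theory and Related Topics*, 165–172. Academic Press.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, 19:175–220.

Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. *Econometrica*, 85:1033–1063.

Hoff, P. D., Raftery, A. E. and Handcock, M. S. (2002). Latent space approaches to social network analysis. *J. Amer. Statist. Assoc.*, 97:1090–1098.

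Jochmans, K. (2018). Semiparametric analysis of network formation. *J. Bus. Econom. Statist.*, 36:705–713.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *J. Amer. Statist. Assoc.*, 120:135–146.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253.

Li, J., Wu, S., Cui, C., Xu, G. and Zhu, J. (2023). Statistical inference on latent space models for network data. arXiv:2312.06605.

Ma, Z., Ma, Z. and Yuan, H. (2020). Universal latent space model fitting for large networks with edge covariates. *J. Mach. Learn. Res.*, 21(4):1–67.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 162:431–461.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2:335–421.

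Rush, C., Skerman, F., Wein, A. S. and Yang, D. (2022). Is it easier to count communities than find them? arXiv:2212.10872.

Skeja, A., Gutiérrez Espinoza, D., Skerman, F. and Wein, A. S. (2026). Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses, Volume I*. Springer.

Wu, Y.-J., Levina, E. and Zhu, J. (2017). Generalized linear models with low rank effects for network data. arXiv:1705.06772.

Zeleneev, A. (2026). Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885.

Zeleneev, A. and Zhang, W. (2025). Tractable estimation of nonlinear panels with interactive fixed effects. arXiv:2511.15427.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

## Appendix A: Proofs of the theorems

### A.1 Upper bounds

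The estimators are bounded, so we may assume that $n$ is large and $d\ge\ell$. We may also ignore events of probability $O(1/n)$; "with high probability" refers to their complements. Throughout this subsection, $q>2r$.

For bounded $z$ and $\rho/2\le o\le2$, we have $f\asymp\dot f\asymp o$ and $|\ddot f|\lesssim o$. Moreover,
$$o_{ij}\asymp\rho+B_{ij},\qquad\tilde p_{ij}\lesssim\rho+B_{ij}+B'_{ij},\qquad\tilde p_{ij}(1-\tilde p_{ij})\gtrsim\rho,$$
the last because $\rho/4\le o'_{ij}\le4/\rho$.

**Lemma A.1.** *Suppose $S$ and $T$ each omit at most $\kappa^2n$ indices, and $q>2k$. Let $M=\Pi_{S,T}(\mathcal X\otimes\beta+\Gamma)+N$ with $\operatorname{rank}(\Gamma)\le k$. Then any minimizer $b$ of $\sigma_{k+1}(M-\Pi_{S,T}(\mathcal X\otimes b))$ over $\|b\|_2\le K$ satisfies $\|b-\beta\|_2\le4\|N\|_{\max}/\tau$.*

*Proof.* The operator $\Pi_{S,T}$ multiplies on the left and right by orthogonal projections, so it increases neither rank nor $\sigma_1$. It changes $\bar X_k$ on at most $2\kappa^2n$ rows and $2\kappa^2n$ columns. Hence $\sigma_1(\Pi_{S,T}X_k-X_k)\le4\kappa n$, and A2 holds for the averaged covariates with $\tau/2$.

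The objective at $\beta$, and hence at $b$, is at most $\sigma_1(N)$. Weyl's inequality gives $\tau n\|b-\beta\|_2/2\le2\sigma_1(N)\le2n\|N\|_{\max}$. ∎

Put $\Delta=\Theta-\Theta_0$ and $E=\eta-\eta_0$. Both have bounded entries.

**Lemma A.2.** *With high probability the pilot exists, $\|\beta-\beta_0\|_2^2\lesssim\ell/d$, and*
$$
\rho\big(\|E\|_{IJ}^2+\|\Delta\|_{IJ}^2\big)\lesssim(|I|+|J|)\ell\quad\text{for all }I,J, \tag{A.1}
$$
$$
\sum_{ij}(\rho+B_{ij}+B'_{ij})\Delta_{ij}^2\lesssim n\ell. \tag{A.2}
$$

*Proof.* Choose a basis among the rows of $\Theta$ of maximal volume. Cramer's rule gives $\Theta=UV^\top$ with $\|U\|_{\max}\le1$ and $\|V\|_{\max}\le K$. So some $\eta^\circ\in\mathcal N$ has $\|\eta^\circ-\eta\|_{\max}\lesssim n^{-3}$.

For given $s$, there are at most $n^{Cs}$ choices of $I$, $J$ and the restrictions of $\eta',\eta''$ to $I\times J$. By Bernstein's inequality and a union bound, with high probability $\eta$ satisfies all the inequalities (2.2) with $C_1/2$. Then $\eta^\circ$ satisfies them with $C_1$, and a pilot exists.

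Combine the inequalities for $\eta_0$ and $\eta^\circ$, in the direction $\eta_0-\eta^\circ$. Since $\dot f\gtrsim\rho$, this gives
$$\rho\|\eta_0-\eta^\circ\|_{IJ}^2\lesssim\sqrt{\rho s\ell}\,\|\eta_0-\eta^\circ\|_{IJ}+s\ell,$$
which proves (A.1) for $E$. As $\operatorname{rank}(\Delta)\le2r$,
$$\tau n\|\beta-\beta_0\|_2\le\sigma_{2r+1}(E-\Delta)\le\|E\|_F\lesssim n\sqrt{\ell/d}.$$
Therefore $\|E-\Delta\|_{\max}^2\lesssim\ell/d$, and (A.1) follows for $\Delta$.

Bernstein's inequality also gives $\sum B_{ij}\Delta_{ij}^2\lesssim\rho\|\Delta\|_F^2+n\ell$, simultaneously for the $n^{Cn}$ possible pilots. Applied given $B$, it yields $\sum B'_{ij}\Delta_{ij}^2\lesssim\sum(\rho+B_{ij})\Delta_{ij}^2+\ell$. This proves (A.2). ∎

Given $B$, the $y_{ij}$ are independent and bounded, with $\mathbb Ey_{ij}^2\lesssim\rho$. Write $\mathbb Ey_{ij}=\rho G_{ij}$. The mean value theorem gives
$$
G_{ij}=\omega_{ij}E_{ij}\ \text{ with }\ c\le\omega_{ij}\le C,\qquad|G_{ij}-E_{ij}|\lesssim E_{ij}^2. \tag{A.3}
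$$

**Proof of Theorem 3.1(i).** Write $\eta_0+y/\rho=\eta+(G-E)+(y/\rho-G)$. Every block has at least $cn^2$ entries. By (A.1) and (A.3), the block averages of $G-E$ are $O(\ell/d)$. By Bernstein's inequality, those of $y/\rho-G$ are $O(\sqrt{\ell/(nd)})$ with high probability. Lemma A.1 shows that, with high probability,
$$
\|\widetilde\beta-\beta\|_2\lesssim\ell/d. \tag{A.4}
$$
This proves (i). ∎

The next lemma is the main step toward (ii). Define $e_n$ by $e_n^3=\ell^3d^{-3/2}+\ell/n$.

**Lemma A.3.** *With high probability, the scans in Step 4 delete $O(n/\ell)$ rows and columns, and $n^{-2}\sum_{S\times T}|\Delta_{ij}|^3\lesssim e_n^3$.*

*Proof.* Condition on a matrix $B$ for which (A.1) holds. By (A.3), $\rho\|G\|_{IJ}^2\le C_0(|I|+|J|)\ell$ for a constant $C_0$.

*Concentration.* Let $|J|=k$ and
$$M(J)=\sum_i\mathbb EZ_i(J)=\rho^2\sum_{j\ne j'\in J}\langle G_{\cdot j},G_{\cdot j'}\rangle.$$
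Call row $i$ heavy if $\rho\sum_{j\in J}G_{ij}^2>2C_0\ell$. There are at most $k$ heavy rows. They contribute at most $kL_k$ to $|F(J)|$ and, by Cauchy–Schwarz, at most $2C_0\rho k^2\ell$ to $|M(J)|$. Both are $O(\lambda_k)$.

For any other row, $\sum_{j\in J}|\mathbb Ey_{ij}|\lesssim\sqrt{\rho k\ell}$ and $\sum_{j\in J}\mathbb Ey_{ij}^2\lesssim\rho k$. Hence $\operatorname{Var}Z_i(J)\lesssim\rho^2k^2\ell$. Bernstein's inequality for $\sum_jy_{ij}$ and $\sum_jy_{ij}^2$ gives $\mathbb P(|Z_i(J)|>L_k)\le n^{-3}$. Since $|Z_i(J)|\lesssim n^2$, clipping changes the total mean over these rows by $O(1)$. It does not increase variances.

Now apply Bernstein's inequality across rows. Except with probability $2n^{-3k}$, the deviation is at most $C(\rho k\sqrt{nk}\,\ell+L_kk\ell)\lesssim\lambda_k$. A union bound gives, with high probability,
$$
|F(J)-M(J)|\le C_3\lambda_{|J|}\quad\text{for all }J. \tag{A.5}
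$$

*Few deletions.* A flagged set satisfies $\rho^2k\|G\|_{[n]J}^2\ge M(J)\ge\lambda_k\ge\rho k^2\ell^2$. So $k\ell^2\le\rho\|G\|_{[n]J}^2$. Summing over disjoint flagged sets bounds their total size by $2C_0n/\ell$.

*The remaining columns.* Put $h_j=\|\Delta_{\cdot j}\|_2/\sqrt n\lesssim1$. Fix a small constant $c'$, and then a large constant $C'$. The columns of $\Delta$ lie in a space of dimension at most $2r$. So the columns in $T$ with $h_j>C'\sqrt{\ell/d}$ can be split into $O(\ell)$ clusters, each having a center $w$ with $\|\Delta_{\cdot j}-w\|_2\le c'\|w\|_2$ for all its members.

Since $\|E-\Delta\|_{\max}\lesssim\sqrt{\ell/d}$, we also have $\|E_{\cdot j}-w\|_2\le2c'\|w\|_2$. By (A.3), two members of a cluster then satisfy $\langle G_{\cdot j},G_{\cdot j'}\rangle\gtrsim\|w\|_2^2$.

By maximality, no cluster is flagged. For a cluster of size $k\ge2$, with $h^2=\|w\|_2^2/n$, (A.5) gives
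$$
\rho^2k^2nh^2\lesssim\rho k\sqrt{nk}\,\ell^2+k\ell^3.
$$
Thus $kh^4\lesssim n\ell^4/d^2$ or $kh^2\lesssim n\ell^3/d^2$, and the second inequality implies the first. Let $T^*$ be $T$ without the $O(\ell)$ singleton clusters. Summing over clusters, and adding the columns with small $h_j$, gives
$$
\sum_{j\in T^*}h_j^4\lesssim n\ell^5/d^2. \tag{A.6}
$$
Define $S^*$ in the same way for rows. The entries of $S\times T$ outside $S^*\times T^*$ contribute $O(n\ell)$ to $\sum|\Delta_{ij}|^3$.

*The cubic sum.* By (A.1), every nonempty submatrix of $\Delta$ has a row or column whose sum of squares is at most $C\ell/\rho$. Starting from $S^*\times T^*$, repeatedly remove such a row or column and charge its current entries to it.

Let $a_i$ be the diagonal entries of the projection onto the column space of $\Delta$. Then $\sum_ia_i\le2r$ and $\Delta_{ij}^2\le a_inh_j^2$. By Cauchy–Schwarz and (A.6), the entries charged to rows have cubic sum at most
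$$
\sum_i\Big(\frac{C\ell}\rho\Big)^{1/2}\Big(\sum_{j\in T^*}\Delta_{ij}^4\Big)^{1/2}\lesssim\Big(\frac\ell\rho\Big)^{1/2}n\Big(\sum_{j\in T^*}h_j^4\Big)^{1/2}\lesssim\frac{n^2\ell^3}{d^{3/2}}.
$$
The entries charged to columns are bounded symmetrically. ∎

**Proof of Theorem 3.1(ii).** Condition on $(B,B')$ satisfying Lemmas A.2 and A.3 and (A.4).

*The projections.* In the second part of Step 4, the determinant of $\mathrm{Id}+\sum_{i\in I}u_iu_i^\top$ stays in $[1,(Cn)^r]$. Each deletion multiplies it by at most $1-C_4\ell/n$. So there are $O(n/C_4)$ deletions, and Lemma A.1 applies to $S,T$.

At termination $(P_I)_{ii}\le2C_4\ell/n$, because $1\{\sigma\ge1\}\le2\sigma^2/(1+\sigma^2)$. The absolute row sums of $P_I$ are at most $\max_i\sqrt{n(P_I)_{ii}}\lesssim\sqrt\ell$, and the same holds for $Q_J$. Consequently, the symmetric matrix $\mathcal P$ has diagonal entries $O(\ell/n)$, trace at most $2rn$, and absolute row sums $O(\ell)$. In particular, its operator norm for the entrywise $3$-norm is $O(\ell)$.

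Assemble the $P_I$ and $Q_J$ into block-diagonal projections $P,Q$, and put $W=P^\perp\Theta Q^\perp$. Then $\operatorname{rank}(W)\le r$, so
$$\operatorname{rank}(\Theta+W\circ W/2)\le r+r(r+1)/2=R.$$

*The error decomposition.* Let $E'=\eta-\eta_1$, so that $\|E'-\Delta\|_{\max}\lesssim\ell/d\le e_n^2$. The $Y_{ij}$ are independent, with variances $O(1/\rho)$ and means
$$
H_{ij}=\frac{e^{E'_{ij}}-1}{1+\tilde p_{ij}(e^{E'_{ij}}-1)}=E'_{ij}+\tfrac12E_{ij}'^2+O\big(|E'_{ij}|^3+\tilde p_{ij}E_{ij}'^2\big).
$$
We have $\Pi(\eta_1+Y)-\widehat D/2=\Pi(\mathcal X\otimes\beta+\Theta+W\circ W/2)+N$, where
$$
N=\Pi(Y-H)+\Pi\big(H-E'-\tfrac12\Delta\circ\Delta\big)+\tfrac12\big\{\Pi(\Delta\circ\Delta-W\circ W)-\widehat D\big\}.
$$
There are boundedly many blocks, so it suffices to bound $N$ on one block $I\times J$. The first term has mean zero and standard deviation $O((nd)^{-1/2})$. The second is $O(e_n^3)$, by Lemma A.3 and (A.2).

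*The third term.* The definition of the projections gives $\|P_I^\perp(\Theta_0)_{IJ}Q_J^\perp\|_F\le\sqrt r$. By Pythagoras' theorem,
$$
\|\Delta\|_{IJ}^2-\|W\|_{IJ}^2=\langle\Delta,\mathcal P\Delta\rangle_{IJ}+O(n).
$$
The statistic $\sum_{e\ne e'}\mathcal P_{ee'}Y_eY_{e'}$ has mean
$$\langle H,\mathcal PH\rangle_{IJ}-\sum_e\mathcal P_{ee}H_e^2=\langle H,\mathcal PH\rangle_{IJ}+O(n\ell).$$
Its variance is at most $C(\rho^{-2}\operatorname{tr}\mathcal P+\rho^{-1}\|H\|_F^2)\lesssim n^4/(nd)$.

Finally, $|H_{ij}-\Delta_{ij}|\lesssim\Delta_{ij}^2+e_n^2$ and $|H_{ij}|\lesssim|\Delta_{ij}|+e_n$. Hölder's inequality for entrywise norms on the block, with Lemma A.3, gives
$$
|\langle H,\mathcal PH\rangle_{IJ}-\langle\Delta,\mathcal P\Delta\rangle_{IJ}|\le\|H-\Delta\|_{3/2}\,\|\mathcal P(H+\Delta)\|_3\lesssim n^2\ell e_n^3.
$$
Hence $\mathbb E\|N\|_{\max}\lesssim(nd)^{-1/2}+\ell e_n^3$, and Lemma A.1 completes the proof. ∎

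### A.2 The lower bound for categorical covariates

Notation in this subsection is separate from that in Section A.1. We regard the $n$ senders and $n$ receivers as the $2n$ vertices of a bipartite graph. Recall that $1\le d\le\sqrt n$, and put
$$
\epsilon'=\min(\epsilon/2,1/4),\qquad\lambda=n^{-\epsilon'},\qquad\alpha=\sqrt{\lambda/d},\qquad\gamma=\lambda/d.
$$
The latent factor will be supported on about $\alpha n$ senders and $\gamma n$ receivers. We first show that posterior probabilities are then close to polynomials of bounded degree.

**Lemma A.4.** *Let the vertices carry independent labels $w_x$ from a finite set containing $0$. Suppose $\mathbb P(w_x\ne0)$ is at most $\alpha$ for senders and at most $\gamma$ for receivers. Given the labels, let the edges be independent, with probabilities*
$$\bar p_{xy}\{1+\phi_{xy}(w_x,w_y)\}\in(0,1),$$
*where $\bar p_{xy}\le C_0\rho$, $|\phi_{xy}|\le C_0$, and $\phi_{xy}=0$ if either label is $0$.*

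*For a vertex set $W$, let $A_W$ be the induced subnetwork. For an assignment $\omega$ of nonzero labels to $H\subset W$, put*
$$R_W^\omega=\mathbb P(w_H=\omega\mid A_W)/\mathbb P(w_H=\omega).$$
*For all integers $s,M\ge0$ and even $p\ge2$, there is $k=k(s,p,M)$ such that, for large $n$, every $R_W^\omega$ with $|H|\le s$ is within $C\lambda^{M/2}$ in $L^p(\mathbb P)$ of a polynomial in $A_W$ of degree at most $k$. Here $C$ depends only on $s,p,M,C_0$.*

It is essential below that $k$ does not depend on the number of labels.

*Proof. Removing one vertex.* If $H$ is empty, then $R_W^\omega=1$. Otherwise fix $x\in H$, let $W'=W\setminus\{x\}$, and let $\omega'$ be the rest of the assignment. The index $y$ will range over vertices of $W$ on the side opposite to $x$. Put
$$Z_y=\frac{A_{xy}-\bar p_{xy}}{1-\bar p_{xy}},\qquad\phi_y(\cdot)=\phi_{xy}(\omega_x,\cdot).$$

Under $\widetilde{\mathbb P}$, let $A_{W'}$ keep its law, and let the edges at $x$ be independent of it and of each other, with means $\bar p_{xy}$. Then $Z_y$ is bounded and centered, with variance $O(\rho)$. Define $\widetilde{\mathbb P}'$ in the same way, with the law of $A_{W'}$ conditioned on $\omega'$. Thus $d\widetilde{\mathbb P}'/d\widetilde{\mathbb P}=R_{W'}^{\omega'}$.

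For complex $z$, holding the $Z_y$ fixed in the expectation, define
$$
\Lambda(z)=\mathbb E\Big[\prod_{y\notin H}\{1+z\phi_y(w_y)Z_y\}\,\Big|\,A_{W'},\omega'\Big],\qquad\Gamma(z)=R_{W'}^{\omega'}\Lambda(z)=\sum_{j\ge0}z^j\Gamma_j.
$$
Expanding the product gives
$$
\Gamma_j=\sum_{|J|=j,\ J\cap H=\emptyset}\Big(\prod_{y\in J}Z_y\Big)\sum_\sigma\mathbb P(w_J=\sigma)\Big(\prod_{y\in J}\phi_y(\sigma_y)\Big)R_{W'}^{\omega'\cup\sigma}, \tag{A.7}
$$
where $\sigma$ runs over assignments of nonzero labels to $J$.

Given $w_H=\omega$, the density of $A_W$ with respect to $\widetilde{\mathbb P}$ is $F\,\Gamma(1)$, where $F=\prod_{y\in H}\{1+\phi_y(\omega_y)Z_y\}$ is a bounded polynomial of degree at most $s$. Write $\Gamma^{(l)}$ for $\Gamma$ in the case $H=\{x\}$, $\omega_x=l$. If $D$ is the unconditional density of $A_W$, then
$$
D=\mathbb P(w_x=0)+\sum_{l\ne0}\mathbb P(w_x=l)\Gamma^{(l)}(1)\ge\tfrac12,\qquad R_W^\omega=\frac{F\,\Gamma(1)}D. \tag{A.8}
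$$

*Moments of $\Lambda$.* We claim that
$$
\widetilde{\mathbb E}'|\Lambda(z)|^p\le C\qquad\text{for }|z|\le\lambda^{-1/p}. \tag{A.9}
$$
For such $z$, and $|a|\le C_0\pi$ with $\pi\in[0,1]$, expansion gives
$$\widetilde{\mathbb E}|1+zaZ_y|^p\le1+C\rho\pi^2/\lambda,$$
since the linear term has mean zero.

If $x$ is a sender, condition on all labels. Jensen's inequality bounds the moment by $(1+C\rho\gamma/\lambda)^n\le e^C$.

If $x$ is a receiver, condition only on the vector $v$ of receiver labels in $W'$. Given $v$, the pairs consisting of a sender's label and its edges in $W'$ are independent. Put $\pi_y=\mathbb P(w_y\ne0\mid v,A_{W'})$. Jensen's inequality gives
$$
\widetilde{\mathbb E}'|\Lambda(z)|^p\le\mathbb E_v\exp\Big(\frac{C\rho}\lambda\sum_{y\notin H}\mathbb E[\pi_y^2\mid v]\Big). \tag{A.10}
$$
We always have $\mathbb E[\pi_y^2\mid v]\le\alpha$. For a better bound, let $N_v$ count the nonzero entries of $v$, and put $\alpha_y=\mathbb P(w_y\ne0)$. Let $L_y$ be the likelihood ratio of the edges at $y$, for $w_y\ne0$ against $w_y=0$. Then
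$$
\mathbb E[\pi_y^2\mid v]=\mathbb E\Big[\frac{\alpha_y^2L_y^2}{1-\alpha_y+\alpha_yL_y}\,\Big|\,v,w_y=0\Big]\le2\alpha^2e^{C\rho N_v}.
$$
When $N_v\le s+1/\rho$, the exponent in (A.10) is therefore at most $Cd\alpha^2/\lambda=C$. The complementary event has probability at most $(e\lambda)^{1/\rho}\le e^{-\sqrt n}$. On it, the exponent is at most $Cd\alpha/\lambda\le Cn^{3/8}$. This proves (A.9).

*The case $M=0$.* We show by induction on $|H|$ that $R_W^\omega$ has bounded moments of every order. A change of measure, Cauchy–Schwarz and (A.9) give
$$
\widetilde{\mathbb E}|\Gamma(z)|^p\le\big\{\mathbb E(R_{W'}^{\omega'})^{2p-1}\big\}^{1/2}\big\{\widetilde{\mathbb E}'|\Lambda(z)|^{2p}\big\}^{1/2}\le C,\qquad|z|\le\lambda^{-1/(2p)}. \tag{A.11}
$$
Taking $H=\{x\}$ shows that $\|D-1\|_{L^p(\widetilde{\mathbb P})}\le C\alpha$ for every $p$. Hence every function $U$ of $A_W$ satisfies
$$
\|U\|_{L^p(\mathbb P)}\le C\|U\|_{L^{2p}(\widetilde{\mathbb P})}. \tag{A.12}
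$$
Now (A.8), (A.11) and (A.12) complete this induction. The zero polynomial proves the lemma for $M=0$.

*From $M$ to $M+1$.* Assume the lemma at level $M$ for all $s$ and $p$, and induct again on $|H|$. Cauchy's formula and (A.11) give $\|\Gamma_j\|_{L^p(\widetilde{\mathbb P})}\le C\lambda^{j/(2p)}$. So the terms with $j>p(M+1)$ can be dropped from $\Gamma(1)$, at a cost of $C\lambda^{(M+1)/2}$. The term $\Gamma_0=R_{W'}^{\omega'}$ is approximable at level $M+1$ by the induction on $|H|$.

For $1\le j\le p(M+1)$, replace each ratio in (A.7) by its level-$M$ polynomial. The error has the form $\sum_{|J|=j}c_J\prod_{y\in J}Z_y$. Under $\widetilde{\mathbb P}$, the $c_J$ are independent of the $Z_y$, and $\|c_J\|_p\le C\alpha^j\lambda^{M/2}$ because $\gamma\le\alpha$.

For martingale differences $\delta_y$, the inequality of Burkholder (1973) states that
$$\Big\|\sum\delta_y\Big\|_p\le C_p\Big\|\sum\mathbb E[\delta_y^2\mid\text{past}]\Big\|_{p/2}^{1/2}+C_p\Big(\sum\|\delta_y\|_p^p\Big)^{1/p}.$$
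Since $d\ge1$, it gives $\|\sum_yZ_yc_y\|_p\le C\sqrt d\max_y\|c_y\|_p$ for predictable $c_y$. Apply this $j$ times, each time grouping the sets $J$ by their largest element. The error is at most
$$C(\alpha\sqrt d)^j\lambda^{M/2}\le C\lambda^{(M+1)/2}.$$

By (A.12), $\Gamma(1)$ is thus approximable at level $M+1$ in every $L^p(\mathbb P)$. The case $H=\{x\}$ gives the same for $D$. Also,
$$\frac1D=\sum_{j=0}^M(1-D)^j+\frac{(1-D)^{M+1}}D,$$
and the last term has norm $O(\alpha^{M+1})=O(\lambda^{(M+1)/2})$. By Hölder's inequality, products of approximable variables with bounded moments are approximable. Equation (A.8) finishes the induction. All degrees used depend only on $s,p,M$. ∎

We next show that a rank-one effect can move all small subgraph densities independently. Let $\mathcal G$ be the set of isomorphism classes of connected sender–receiver graphs that have between $1$ and $k$ edges and whose vertices have colors $a(x)\in[k_0]$. For $\Phi\in\mathbb R^{L\times L}$ and $\mu,\nu\in\mathbb R^{k_0\times L}$, define
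$$
t_G(\Phi,\mu,\nu)=\sum_{l:V(G)\to[L]}\ \prod_{x\text{ sender}}\mu_{a(x),l_x}\prod_{y\text{ receiver}}\nu_{a(y),l_y}\prod_{xy\in G}\Phi_{l_xl_y}.
$$

**Lemma A.5.** *There are an integer $L$, vectors $u,v\in\mathbb R^L$ with $|u_lv_{l'}|\le K$, and positive matrices $\mu^*,\nu^*$ with row sums below one, such that the following holds. For $\Phi_{ll'}=e^{u_lv_{l'}}-1$, the Jacobian of $(t_G)_{G\in\mathcal G}$ in $(\mu,\nu)$ has rank $|\mathcal G|$ at $(\mu^*,\nu^*)$.*

*Proof.* First let $\Phi$ be unrestricted, with $L=k+1$. An injective labeling of $G$ produces a monomial that appears in no other $t_{G'}$. So the polynomials $t_G$ are linearly independent.

They vanish at $\mu=\nu=0$, so no nonzero linear combination of them has identically zero gradient in $(\mu,\nu)$. Hence the vectors $(\partial t_G)_{G\in\mathcal G}$, taken over all weight coordinates and all points $(\Phi,\mu,\nu)$, span $\mathbb R^{\mathcal G}$.

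Choose a basis from these vectors. Place the corresponding matrices $\Phi$ along a block diagonal and concatenate the weights. Each $G$ is connected, so $t_G$ is additive over the blocks. For this larger $L$, some maximal minor of the Jacobian is therefore a nonzero polynomial in $(\Phi,\mu,\nu)$.

Now substitute $\Phi_{ll'}=e^{u_lv_{l'}}-1$. The minor becomes a finite sum $\sum_Nc_N(\mu,\nu)\exp(u^\top Nv)$ over distinct integer matrices $N$, with coefficients not all zero. For generic $(u,v)$ the numbers $u^\top Nv$ are distinct, and rescaling $u$ shows that these exponentials are linearly independent. The minor is thus a nonzero real analytic function of $(u,v,\mu,\nu)$. It is nonzero on a dense set, which meets the required region. ∎

**Proof of Theorem 3.2.** Take $M=\lceil6/\epsilon'\rceil$ and $k=k(2,2,M)\ge1$ from Lemma A.4. Then take $L,u,v,\mu^*,\nu^*$ from Lemma A.5.

Independently give sender $i$ the label $l\in[L]$ with probability $\alpha\mu_{a_i,l}$, and receiver $j$ the label $l'$ with probability $\gamma\nu_{a_j,l'}$. All other vertices get the label $0$. Set $\theta_{ij}=u_lv_{l'}$, with $u_0=v_0=0$, and set $\beta=\alpha\gamma t$ for $|t|\le1$. Assumption A1 holds with rank one for large $n$.

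*A path with constant moments.* Given the labels, the mean of $\{A_{ij}-g(\rho,0)\}/\rho$ is $\alpha\gamma\,\psi_{ij}(t)+\Phi_{ij}(t;l,l')$, where
$$
\psi_{ij}(t)=\frac{g(\rho,\beta x_{ij})-g(\rho,0)}{\rho\alpha\gamma},\qquad\Phi_{ij}(t;l,l')=\frac{g(\rho,\beta x_{ij}+u_lv_{l'})-g(\rho,\beta x_{ij})}\rho.
$$
These functions and their first two derivatives in $t$ are uniformly bounded. The second function vanishes if either label is $0$.

For $G\in\mathcal G$ with $s$ senders and $s'$ receivers, put
$$
\Xi_G(t,\mu,\nu)=\alpha^{-s}\gamma^{-s'}\,\mathbb E\prod_{ij\in G}\frac{A_{ij}-g(\rho,0)}\rho,
$$
computed for vertices whose categories are the colors of $G$. Expand the product, and consider a term that takes the factor $\psi$ on $e$ edges. Suppose $i_0$ senders and $j_0$ receivers meet only those edges. The term carries the coefficient $(\alpha\gamma)^e\alpha^{-i_0}\gamma^{-j_0}$, which is at most one because $i_0,j_0\le e$.

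Thus $\Xi$ has uniformly bounded derivatives up to order two near $(0,\mu^*,\nu^*)$. At $t=0$ we have $\psi=0$ and $\Phi_{ij}=e^{u_lv_{l'}}-1+O(\rho)$. Since $\rho\to0$, the Jacobian of $\Xi$ in $(\mu,\nu)$ converges to the full-rank Jacobian of Lemma A.5.

The implicit function theorem gives $t_0>0$, independent of $n$, $d$ and $X$, and a path $(\mu_t,\nu_t)$ for $0\le t\le t_0$ along which $\Xi$ is constant. The path has bounded derivative, entries bounded away from zero, and row sums below one. Let $\mathbb P_t$ be the resulting law of $A$.

A polynomial in $A$ of degree at most $k$ is a linear combination of products $\prod\{A_{ij}-g(\rho,0)\}$ over at most $k$ distinct edges. Their expectations factor over connected components. Therefore
$$
\partial_t\mathbb E_tU(A)=0\quad\text{for every polynomial }U\text{ of degree at most }k. \tag{A.13}
$$

*The path is statistically short.* The score $S_t=\partial_t\log\mathbb P_t(A)$ is the conditional expectation, given $A$, of
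$$
\sum_x\partial_t\log\mathbb P_t(w_x)+\alpha\gamma\sum_{ij}x_{ij}\{A_{ij}-g(\rho,\beta x_{ij}+\theta_{ij})\}.
$$
So $S_t$ is an affine function of $A$ plus a combination, with bounded coefficients, of $O(n^2)$ posterior probabilities of nonzero labels at one or two vertices.

Apply Lemma A.4 with $\bar p_{ij}=g(\rho,\beta x_{ij})$. For each $t$, it gives a polynomial $U$ of degree at most $k$ with
$$\|S_t-U\|_{L^2(\mathbb P_t)}\le Cn^2\lambda^{M/2}\le C/n.$$
By (A.13), $\mathbb E_t[S_tU]=0$. Hence $\mathbb E_tS_t^2=\mathbb E_t[S_t(S_t-U)]$, and so $\|S_t\|_{L^2(\mathbb P_t)}\le C/n$. Integrating along the path gives $\mathrm{TV}(\mathbb P_0,\mathbb P_t)\le C/n$ for all $t\le t_0$.

Finally, $\alpha\gamma\ge n^{-3\epsilon/4}d^{-3/2}$, so for large $n$ the path reaches $\beta=n^{-\epsilon}d^{-3/2}$. Le Cam's two-prior bound gives the risk inequality. ∎

### A.3 Lower bounds for covariates of small rank

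**Proof of Theorem 3.3.** Assumption A2 for a given $q$ implies it for smaller $q$. So it suffices to treat the largest $q$ in each case.

For $q=2r$, let $X$ be the same-group indicator of $2r$ nearly equal groups. Write $X=X'+X''$, where each part contains $r$ groups. The parameters $(\Theta,\beta)=(KX',0)$ and $(-KX'',K)$ give the same law.

*The priors.* For the other cases, let $h>0$ be small and let $\xi_i,\zeta_i$ be independent random signs. We use two kinds of node types, with sender and receiver positions $u_i,v_i\in\mathbb R^r$. Below, $e_k$ are the standard basis vectors.

- A *sign type* is a vector $w=e_k+e_l$ with $k\le l$. Its nodes have $u_i=\sqrt h\,\xi_iw$ and $v_i=\sqrt h\,\zeta_iw$.
- A *mean type* is a vector $e_k$. Its nodes have $u_i=v_i=he_k$.

For $q=r(r+1)$ use only the sign types, and for $q=r(r+3)$ use both kinds. In either case there are $q/2$ types. Divide the nodes into $q$ nearly equal groups, arranged in two halves that each contain every type once. Prior 0 gives these positions to the first half and zero positions to the second. Prior 1 does the reverse. In both, $\theta_{ij}=u_i^\top v_j$.

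*The covariate.* For each pair of types, with random effect $\theta$, define $z^0$ and $z^1$ by
$$g(\rho,z^0)=\mathbb Eg(\rho,\theta),\qquad\mathbb Eg(\rho,z^1+\theta)=g(\rho,0).$$
As matrices indexed by types, Taylor expansion gives $z^0=h^2\Gamma+O(h^3)$ and $z^1=-h^2\Gamma+O(h^3)$. Here $\Gamma$ is block diagonal. It is the identity on mean types, and on sign types
$$\Gamma_{ww'}=\frac{1-\rho}{2(1+\rho)}\,(w^\top w')^2.$$
The matrices $ww^\top$ are linearly independent and $\rho\le1/2$. So the eigenvalues of $\Gamma$ are bounded below by a positive constant depending only on $r$.

Put $\delta=C_rh^2$ with $C_r$ large. Let $X$ equal $z^0/\delta$ within the first half, $z^1/\delta$ within the second half, and zero between them. For small $h$, A2 holds with some $\tau_0(r)$. By construction, prior 0 with $\beta=0$ and prior 1 with $\beta=\delta$ give the same edge means $\bar p_{ij}\asymp\rho$.

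*The distance.* We compare each mixture with the product law having means $\bar p_{ij}$. Given the signs, the edge probabilities are $\bar p_{ij}(1+b_{ij})$. Here $b_{ij}$ is a linear combination of $\xi_i$, $\zeta_j$ and $\xi_i\zeta_j$, with coefficients bounded in absolute value by $a$, $a$ and $Ch$. We can take $a=0$ without mean types, and $a=Ch^{3/2}$ with them.

Let primes denote an independent copy of the signs, and put $\bar b_{ij}=a\xi_i+a\zeta_j+Ch\,\xi_i\zeta_j$. Every monomial in the signs has nonnegative mean, so the coefficients can be replaced by their bounds:
$$
1+\chi^2=\mathbb E\prod_{ij}\Big(1+\frac{\bar p_{ij}}{1-\bar p_{ij}}b_{ij}b'_{ij}\Big)\le\mathbb E\exp\Big(C\rho\sum_{ij}\bar b_{ij}\bar b'_{ij}\Big)\le\mathbb E\exp\big(Cd\sqrt n\,a^2T+Cdh^2T^2\big).
$$
Here $\sqrt n\,T$ is the largest absolute value of the six sums of $\xi_i$, $\xi'_i$, $\xi_i\xi'_i$, $\zeta_j$, $\zeta'_j$ and $\zeta_j\zeta'_j$. In particular, $\mathbb P(T>t)\le12e^{-t^2/2}$.

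Take $h=cd^{-1/2}$ without mean types, and $h=c(d\sqrt n)^{-1/3}$ with them. For small $c$ we get $\chi^2\le1/4$ for each mixture, so the two mixtures are within total variation distance $1/2$. Thus $\mathcal R(X)\gtrsim h^2$, which gives both bounds. ∎

**Proof of Corollary 3.4.** With $\Theta=0$, the laws for $\beta=0$ and $\beta=c(nd)^{-1/2}$ have Kullback–Leibler divergence $O(c^2)$. Hence $\mathcal R(X)\gtrsim(nd)^{-1/2}$ for every $X$ satisfying A2. This term dominates $d^{-3/2}$ when $d\ge\sqrt n$. For $d\le\sqrt n$, apply Theorem 3.2, noting that the same-group indicator of $q$ nearly equal groups satisfies A2 when $\tau\le1/(2q)$. The remaining bounds are Theorems 3.1 and 3.3. ∎
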